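# When Trainability Forces Bias: A Sharp Law for Wide Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained network shows initial guessing bias (IGB) when it assigns most inputs to one class. Bassi et al. (2025) found that perceptrons at the edge of chaos are strongly biased, and proposed that this is a general property of trainable networks. We prove this principle at infinite width and determine its limits. Take $L$ nonlinear activation blocks acting on $T$ sites (tokens, pixels or nodes), separated by arbitrary attention, convolution, pooling or normalization layers. If the gradients at these blocks stay bounded, the bias ratio $\gamma$ is at least of order $L^{1/T}$. No fixed point, symmetry or relation between the layers is assumed, and the exponent is optimal for every $T$. For a network that repeats any one block, we give an exact criterion: the bias diverges if and only if gradients do not grow exponentially and the block has no linear channel. Finally, a repeated nonlinear architecture with bounded bias needs exponentially many samples to move its test predictions in the kernel regime.

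## 1 Introduction

Mean-field (MF) theory divides the initializations of a wide perceptron into an ordered phase with vanishing gradients and a chaotic phase with exploding ones. Deep networks train best on the boundary, the edge of chaos (EOC) (Poole et al., 2016; Schoenholz et al., 2017). A separate line of work showed that an untrained network can be *prejudiced* in favour of one class (Francazi et al., 2024).

Bassi et al. (2025) identified the order parameters of the two theories. They concluded that the most trainable initialization is deeply prejudiced, and found supporting evidence in residual networks and Transformers. Their argument uses the fact that correlations tend to one at the EOC. That fact comes from the scalar recursion of a perceptron.

With several interacting sites, the correlation is a matrix. The layers need not commute, and the covariance may degenerate or never converge. A suitable attention or normalization layer might therefore give stable gradients without prejudice. We ask whether any such design exists.

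**Main Contributions**

- We prove **one inequality between bias and gradients**, whose constant does not depend on the layers placed between the activations (Theorem 1).
- We show that its **exponent $1/T$ is optimal**. The linear growth of bias known from perceptrons is not universal (Theorem 2).
- We give a **necessary and sufficient condition for deep prejudice** for every repeated block with a stationary covariance (Theorem 3).
- For repeated nonlinear blocks, we show that **deep prejudice is necessary for generalization** from subexponentially many samples in the kernel regime (Theorem 4).

**Practical Consequences**

- Redesigning the mixing or normalization layers cannot remove IGB at large depth while gradients stay bounded, as long as the activation blocks remain.
- In any equivariant architecture, keeping the sites apart costs a gradient factor exponential in the total nonlinearity (Corollary 1).

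## 2 Background

### 2.1 Setup

The state is a matrix $X\in\mathbb R^{T\times N}$. Its rows are *sites* and its columns are *channels*. Put $\hat Q=XX^\top/N$. A layer splits the channels into $M=N/k$ groups $X_{(j)}\in\mathbb R^{T\times k}$ and returns

$$X^+=A(\hat Q)X+\frac1{\sqrt M}\sum_{j=1}^M\phi(X_{(j)};\hat Q)\,W_j .\tag{1}$$

Here $A$ is a $T^+\times T$ matrix, $\phi$ is a $T^+\times k'$ matrix, and the $W_j\in\mathbb R^{k'\times N}$ have independent standard Gaussian entries. The functions and the numbers of sites may change from layer to layer.

We assume that $A$ and $\phi$ are continuous near the Gram matrices visited. We also assume that $\phi$ is locally Lipschitz in its first argument, with value and gradient polynomially bounded, locally uniformly in $\hat Q$.

The first term of (1) covers skip connections and RMS normalization. The second covers biases, convolution, pooling, graph aggregation and batch normalization, where batch members are sites. It also covers softmax attention with any mask and fixed head dimension $d_h$, since a head is a function of $k=3d_h$ channels. Long skip connections are carried on extra sites.

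An input $x\in\mathbb R^{T_0\times d}$ enters as $xW^0/\sqrt d$, and its Gram matrix is $Q_0=xx^\top/d$. The output $f(x)$ is one channel of a fixed combination of the last sites, called the *readout*, scaled to unit variance. The predicted class is $\operatorname{sign}f(x)$. The limit $N\to\infty$ is taken first.

### 2.2 Signals and gradients

Let two inputs have the same covariance $Q$ at some layer, and cross-covariance $\Sigma$. Then

$$\Sigma^+=A\Sigma A^\top+\mathbb E\big[\phi(Y)\phi(Y')^\top\big],\tag{2}$$

where $(Y,Y')$ has independent centred Gaussian columns with covariances $Q,Q$ and cross-covariance $\Sigma$. Setting $\Sigma=Q$ gives $Q^+$.

Let $H=\operatorname{range}Q$. An independent perturbation $\dot Y$, with column covariance $S$ supported on $H$, propagates by

$$S\mapsto ASA^\top+\mathbb E\big[(d\phi(Y)\dot Y)(d\phi(Y)\dot Y)^\top\big].\tag{3}$$

Composing (3) up to the output gives a positive functional $S\mapsto\operatorname{tr}(\Delta S)$, with $\Delta\ge0$ supported on $H$. The number $\operatorname{tr}\Delta$ is the MF value of the squared norm of $\partial f/\partial X$, projected on $H$. At the input, $g_{\rm in}=\operatorname{tr}(\Delta_0Q_0)$ is the squared gradient with respect to $W^0$. Since $f$ has unit variance, all gradients are relative to the output scale.

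Our theorems concern these recursions. Lemma A.1 derives them from (1), assuming $C^1$ layers for the gradients.

### 2.3 Initial guessing bias

Run (2) from $\Sigma_0=0$. For $Q_0=I$, this describes two independent high-dimensional Gaussian inputs, the data model of IGB. Following Bassi et al. (2025), the output covariance $\sigma_\mu^2$ is the variance of the data-averaged output, and $\sigma_y^2=1-\sigma_\mu^2$ is the variance over the data. The bias ratio is

$$\gamma=\sigma_\mu^2/\sigma_y^2,\qquad\text{so that}\qquad1+\gamma=1/\sigma_y^2 .$$

*Deep prejudice* means that $\gamma\to\infty$ with depth.

**One site.** For $T=1$, the correlation map has nonnegative Taylor coefficients (Daniely et al., 2016). Liang and Tran-Bach (2022) read it as the generating function of a branching process, and Joudaki and Hofmann (2024) gave global convergence rates. In this language deep prejudice is extinction. The case $T=1$ of Theorem 1 is then a survival bound of a classical kind (Agresti, 1975; Kersting, 2020).

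**Several sites.** Earlier analyses treat particular architectures, usually near a fixed point or with permutation-symmetric covariances. They cover convolutions (Xiao et al., 2018), batch normalization (Yang et al., 2019) and Transformers (Cowsik et al., 2024; Giorlandino and Goldt, 2025; Alekseev, 2026). Labatie (2019) and Martens et al. (2021) discuss related trade-offs between sensitivity, collapse and linearity.

## 3 Connecting stable gradients to classification bias

A linear network can be both neutral and stable, so some nonlinearity must be assumed. Fix $T\ge1$, $\beta\in(0,1]$ and $B\ge1$.

**Definition 1 (Activation block).** An activation block is a run of consecutive layers, with $T$ sites at its entrance and exit, that satisfies two conditions.

1. At the entrance, $Q=q\rho$ with $q>0$, $\rho_{ss}=1$ and $\rho_{st}\ge-1+\beta$.
2. Its covariance map is $\Sigma^+_{st}=q^+\kappa(\Sigma_{st}/q)$ with $q^+>0$, where $\kappa(z)=\sum_mp_mz^m$, $p_m\ge0$, $\kappa(1)=1$ and $\kappa'(1)\le B$.

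Any dense layer with a pointwise activation and normalized input has such a map. So does the feed-forward sublayer of a post-norm Transformer, skip connection included. The pre-norm sublayer qualifies when the token norms agree. A plain ReLU layer qualifies for any positive variances, after rescaling the sites.

For ReLU, GELU and Tanh, $\kappa$ is not a polynomial. The bound on $\rho$ holds whenever a shared bias supplies a fraction $\beta$ of each variance. The matrix $\rho$ may be singular.

Fix any $n\ge3T$ with $T(1-\beta)^{n-2}\le\frac12$. The *nonlinearity* of a block is $\nu=p_n$. Its *gradient* is $g=q^+\operatorname{tr}\Delta$, taken at the exit. We call the block *separated* if $|\rho_{st}|\le1-\beta$ for all $s\ne t$.

**Theorem 1 (Bias–gradient inequality).** There is $c=c(T,n,\beta,B)>0$ with the following property. Let a network contain $L$ disjoint activation blocks, with nonlinearities $\nu_l$ and gradients $g_l$. Let all its other layers be arbitrary. Then

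$$\boxed{\;(1+\gamma)^T\ \ge\ c\sum_{l=1}^L\frac{\nu_l}{g_l^{\,T}}\;}\tag{4}$$

and $\gamma=\infty$ if some $g_l$ vanishes. If all blocks are separated, then also

$$1+\gamma\ \ge\ \frac1{4B^2T^2}\sum_{l=1}^L\frac{\nu_l}{g_l}.\tag{5}$$

Any two inputs with Gram matrix $Q_0$ receive different classes with probability at most $(1+\gamma)^{-1/2}$.

In particular, $g_l\le G$ and $\nu_l\ge\nu>0$ give $1+\gamma\ge(c\nu L)^{1/T}/G$. The same conclusion follows from a bound on the unprojected gradients, which are larger.

The proof is in App. B. It follows the data covariance weighted by the gradient. No layer can increase this quantity, and each activation block reduces it by a definite amount. The difficulty is that the other layers can combine nearly identical sites so that their nonlinearities cancel. We show that $T$ sites can cancel only up to order $T$. The next theorem shows that this much cancellation does occur.

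**Theorem 2 (Optimality).** Let $\kappa(z)=e^{z-1}$, the map of the activation $y\mapsto(\cos y,\sin y)$. For every $T$ there is $C$ such that, for all large $L$, some network with $L$ such activation blocks on $T$ sites, with $\beta=B=1$, has

$$C^{-1}\le g_l\le C\ \text{ for all }l,\qquad\gamma\le CL^{1/T}.$$

The construction is in App. C.

**How known neutral designs escape.** Residual branches of variance $1/L$ keep $\sum_l\nu_l$ bounded, as do the shaped activations of Martens et al. (2021). The looks-linear initialization (Balduzzi et al., 2017) uses $\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)=y$ on antipodal sites. It shows that the condition $\beta>0$ cannot be dropped.

Symmetry turns variation across sites into variation across inputs, and this gives an exponential bound.

**Corollary 1 (Equivariant networks).** Let $Q_0=I$. Suppose that the map from the input to each block entrance commutes with a group of site permutations, and that no site is fixed by the whole group. If all blocks are separated, then

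$$(1+\gamma)\,g_{\rm in}\ \ge\ \prod_{l=1}^L\Big(1+\frac{\beta^2\nu_l}{8T}\Big).$$

Thus the explosion that Yang et al. (2019) found for batch normalization is shared, relative to the data variance of the output, by every equivariant way of separating the sites.

## 4 The phase diagram of a repeated block

Write $K=Q^{-1/2}\Sigma Q^{-1/2}$, which is a contraction on $H$. In these coordinates, denote the map (2) by $\Psi$ and the map (3) by $\Lambda$. A readout is a unit vector $v\in H$.

Now repeat an arbitrary run of layers $L$ times, starting from a covariance $Q_0=Q$ that it preserves. Then

$$1+\gamma_L(v)=\frac1{v^\top(I-\Psi^L(0))v},\qquad g_{\rm in}(v)=v^\top\Lambda^L(I)v .$$

Let $\gamma_L=\min_v\gamma_L(v)$, and let $\chi$ be the spectral radius of $\Lambda$. The sequence $\gamma_L(v)$ is nondecreasing, with limit $\gamma_\infty(v)\le\infty$. We write $\Pi_E$ for the orthogonal projection on a subspace $E$.

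**Definition 2 (Linear channel).** A linear channel is a pair of orthogonal subspaces $E$ and $F\neq0$ of $H$ such that, for all $s\in[0,1]$,

$$v^\top\Psi(\Pi_E)v=|v|^2\quad(v\in E),\qquad v^\top\Psi(\Pi_E+s\Pi_F)v=s|v|^2\quad(v\in F).$$

In words, the features in $E$ are computed from $E$ alone. The features in $F$ are linear in $F$, with coefficients computed from $E$.

**Theorem 3 (Exact criterion).**

1. $\gamma_L\to\infty$ if and only if $\chi\le1$ and there is no linear channel.
2. In that case the following hold.
   - $(1+\gamma_L)^{1/L}\to1/\chi$.
   - If $\sup_L\|\Lambda^L\|<\infty$, then $1+\gamma_L\ge cL$ for some $c>0$.
   - If $\chi=1$ and $t\mapsto\Psi(tI)$ has a finite second derivative at $1$, then $\gamma_L=O(L)$.
   - Any two inputs whose covariances converge to $Q$ have output correlation tending to $1$, even if their Gram matrices differ.
3. Suppose that the run contains an activation block with non-polynomial $\kappa$. Then there is no linear channel, and for some $\eta>0$,
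$$g_{\rm in}(v)\ge\frac{(1+\eta)^L}{1+\gamma_\infty(v)}\qquad\text{for all }v\text{ and }L.$$

The proof is in App. D. Part 1 is a noncommutative analogue of Sevastyanov's extinction criterion for multitype branching processes (Harris, 1963, Ch. II). Linear channels take the place of his final classes. The theorem leaves four possibilities.

| Gradient rate | Linear channel | Bias $\gamma_L$ | Phase |
|---|---|---|---|
| $\chi<1$ | impossible | diverges exponentially | ordered deep prejudice |
| $\chi=1$ | absent | diverges | deep prejudice at the EOC |
| $\chi=1$ | present | $0$ | neutral and linear |
| $\chi>1$ | either | bounded | chaotic |

## 5 Training dynamics

One might hope to keep a neutral network and compensate for its large gradients with a small learning rate. In the kernel regime (Jacot et al., 2018), this fails. Xiao et al. (2020) described the mechanism for perceptrons and convolutional networks.

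**Theorem 4 (No generalization without deep prejudice).** Assume the setting of Theorem 3(3), and take a readout with $\gamma_\infty(v)<\infty$. Fix $s<1$. Let a test input $x_0$ and training inputs $x_1,\dots,x_{n_{\rm tr}}$ have Gram matrix $Q$, with $\|K\|\le s$ for every pair. Train by gradient flow on the square loss with the infinite-width tangent kernel. For all large $L$, all $n_{\rm tr}\le(1+\eta)^{L/2}$ and all labels $y_i$,

$$\sup_{t\ge0}|f_t(x_0)-f_0(x_0)|\le(1+\eta)^{-L/3}\max_i|y_i-f_0(x_i)| .$$

The proof, in App. E, shows that the kernel between distinct inputs grows subexponentially, while its diagonal grows exponentially.

## 6 Conclusions and outlook

In a wide network with many activation blocks of fixed nonlinearity, bounded gradients force deep prejudice, whatever lies between the blocks. The slowest possible growth of the bias is $L^{1/T}$. For a fixed repeated block with bounded gradients, the growth is at least linear unless there is a linear channel.

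These results have three limits. Width tends to infinity before depth. Theorem 1 compares inputs with equal Gram matrices, and other inputs are covered only by Theorem 3(2). Finally, we prove that prejudice is necessary, and leave open when training absorbs it.

## A Mean-field limit and tensor expansion

The first lemma is of a standard type (compare Yang, 2019).

**Lemma A.1.** The empirical covariances of (1) converge in probability to those given by (2). Suppose also that $A$ and $\phi$ are $C^1$ in all arguments, with polynomially bounded derivatives. Then the projected squared gradients converge to $\operatorname{tr}\Delta$. The tangent kernel converges to the value given by $\Theta_0=\Sigma_0$ and

$$\Theta^+=A\Theta A^\top+\mathbb E[(d\phi(Y)\dot Y)(d\phi(Y')\dot Y')^\top]+\mathbb E[\phi(Y)\phi(Y')^\top],\tag{6}$$

where $(\dot Y,\dot Y')$ is independent of $(Y,Y')$ and has cross-covariance $\Theta$.

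*Proof.* Stack the states of the inputs as extra rows. Given the past, the sum in (1) can be written as $\hat G^{1/2}\Xi$, where $\hat G=M^{-1}\sum_j\phi\phi^\top$ and $\Xi$ is a fresh standard Gaussian matrix. By induction, every state is a finite sum $\sum_i\hat A_i\Xi_i$ whose coefficients converge in probability to constants. Indeed, the law of large numbers, uniform over compact sets of coefficients and Gram matrices, gives the convergence of $\hat Q$ and $\hat G$ at the next step. This proves (2).

Next, differentiate in an independent Gaussian direction, either of one state or of all weights, and stack the derivatives too. The stacked system again has the form (1), with continuous, polynomially bounded functions. Inductively, the derivatives and the states are uncorrelated in the limit. This holds because the derivative of $\hat Q$ then tends to zero and $d\phi(Y)\dot Y$ is odd in $\dot Y$. We obtain (3) and (6).

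Given the weights, the output derivatives are Gaussian, with covariance the Gram matrix $\Gamma_N$ of the gradients. Their unconditional law tends to a Gaussian with the covariance $\Gamma$ just computed. Thus $\mathbb Ee^{-t^\top\Gamma_Nt/2}\to e^{-t^\top\Gamma t/2}$ for all $t$, which gives $\Gamma_N\to\Gamma$ in probability. ∎

**Lemma A.2.** For any run of layers, there are Hilbert spaces $\mathcal M_m$ and linear maps $V_m:H^+\to H^{\otimes m}\otimes\mathcal M_m$ such that

$$\Psi(K)=\sum_{m\ge0}V_m^\top(K^{\otimes m}\otimes I)V_m,\qquad\sum_mV_m^\top V_m=I,\qquad\sum_mmV_m^\top V_m<\infty.\tag{7}$$

In particular, $\Psi$ is $C^1$ on the closed unit ball. Moreover $\Lambda=d\Psi(I)$, and for one layer the first two terms of (6) are $d\Psi(K)[\Theta]$ in normalized coordinates.

*Proof.* We use Mehler's formula (Janson, 1997, Ch. 4). Let $Z,Z'$ be standard Gaussian vectors with cross-covariance $\mathcal K$, and let $a,b\in L^2$ have Hermite tensors $a_m,b_m$. Then

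$$\mathbb E\,a(Z)b(Z')=\sum_m\langle a_m,\mathcal K^{\otimes m}b_m\rangle .$$

Apply this to the entries of $\phi(Q^{1/2}Z)$, with $\mathcal K=K\otimes I_k$. The skip term contributes to $m=1$. Applying the formula to the gradient of $\phi$, which is in $L^2$, gives the finite first moment and the claims about $d\Psi$.

For a composition, expand each $\Psi(K)^{\otimes m}$ and collect the terms of equal degree in a direct sum. The first moment is finite by the chain rule. ∎

Put $R(D)=I-\Psi(I-D)$ for $0\le D\le I$. This map propagates the normalized data covariance $D=I-K$. Let $D_{[i]}$ denote $D$ acting on the $i$-th tensor factor. These operators commute, and

$$\Lambda(D)=\sum_mV_m^\top\Big(\sum_iD_{[i]}\Big)V_m,\qquad(\Lambda-R)(D)=\sum_mV_m^\top e(D_{[1]},\dots,D_{[m]})V_m,\tag{8}$$

where $e(d)=\sum_id_i-1+\prod_i(1-d_i)$. On $[0,1]^m$, the function $e$ is nondecreasing in each variable. This and Bonferroni's inequality give, for $i\neq j$,

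$$d_id_j\le e(d)\le\sum_{a<b}d_ad_b.\tag{9}$$

**Lemma A.3.** Let $0\le D,D'\le I$, $J\ge0$ and $t\in[0,1]$.

- (a) If $D\le D'+J$, then $R(D)\le R(D')+\Lambda(J)$. In particular, $R$ is monotone and $R\le\Lambda$.
- (b) $R(tD)$ is concave in $t$, and $(\Lambda-R)(tD)\ge t^2(\Lambda-R)(D)$.
- (c) For every contraction $K$, $v^\top(I-\Psi(K))v\le2v^\top R(I)v$.

*Proof.* (a) Telescope $(I-D')^{\otimes m}-(I-D)^{\otimes m}$. Each term has one factor $D-D'\le J$, and its other factors lie between $0$ and $I$.

(b) The function $t\mapsto e(td)$ vanishes at $0$ together with its derivative. Its second derivative is nonnegative and nonincreasing. Hence it is convex, and $e(td)\ge t^2e(d)$.

(c) The left side is at most $2\sum_{m\ge1}|V_mv|^2$, which is the right side. ∎

## B Proof of Theorem 1 and Corollary 1

We need interpolation that remains stable when nodes merge, as in Kergin (1980). Wu and Yang (2020) use interpolation in a similar way to compare atomic measures through their moments.

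**Lemma B.1.** Let $\tilde h$ be a Hilbert-valued $C^{k-1}$ function on the unit ball of $\mathbb R^d$, and let $u_1,\dots,u_k$ lie in the ball. Some polynomial of degree less than $k$ agrees with $\tilde h$ at these points and has coefficients bounded by $C_{k,d}\|\tilde h\|_{C^{k-1}}$.

*Proof.* For $k=1$, take a constant. Otherwise write $\tilde h(u)=\tilde h(u_1)+\sum_i(u-u_1)_ih_i(u)$, where $h_i(u)=\int_0^1\partial_i\tilde h(u_1+t(u-u_1))\,dt$. By induction, interpolate each $h_i$ at $u_2,\dots,u_k$. ∎

Consider an activation block, scaled so that $q=q^+=1$. The columns $u_s$ of $\rho^{1/2}$ are unit vectors in $H$, with $u_s\cdot u_t=\rho_{st}$. For $0\le D\le I$ and $K=I-D$, put

$$S_{st}=u_s^\top Du_t,\qquad S^+_{st}=\kappa(\rho_{st})-\kappa(u_s^\top Ku_t),\qquad S^{\rm lin}_{st}=\kappa'(\rho_{st})S_{st}.$$

These are the data covariance at the entrance, the data covariance at the exit, and the image of $S$ under (3).

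**Lemma B.2 (Limit on cancellation).** There is $c_0=c_0(T,n,\beta,B)>0$ such that, for every unit vector $a\in\mathbb R^T$,

$$a^\top(S^{\rm lin}-S^+)a\ \ge\ c_0\,\nu\,(a^\top S^+a)^{T+1}.\tag{10}$$

If the block is separated, then

$$a^\top(S^{\rm lin}-S^+)a\ \ge\ \frac\nu2\sum_sa_s^2S_{ss}^2\ \ge\ \frac{\nu\,(a^\top S^+a)^2}{2B^2T^2}.\tag{11}$$

*Proof.* Constants $C$ depend only on $T,n,\beta,B$. Write $r(u)=u^\top Du$.

*Step 1: the left side controls moments.* With $\tau_m=\sum_sa_su_s^{\otimes m}$, the left side of (10) equals $\sum_mp_m\langle\tau_m,e(D_{[1]},\dots,D_{[m]})\tau_m\rangle$. By (9), it is at least $\nu\varepsilon^2$, where

$$\varepsilon=\Big\|\sum_sa_s(D^{1/2}u_s)^{\otimes2}\otimes u_s^{\otimes(n-2)}\Big\|\le\sqrt T .$$

Take the trace over the first two factors. For every monomial $\mu$ of degree $n-2$, we get

$$\Big|\sum_sa_s\,r(u_s)\,\mu(u_s)\Big|\le\sqrt T\,\varepsilon.\tag{12}$$

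*Step 2: a feature map for $S^+$.* For a unit vector $u$, set

$$h(u)=\big(\sqrt{p_m}\,(I-K^{\otimes m})^{1/2}u^{\otimes m}\big)_{m\ge1}.$$

Then $a^\top S^+a=\|\sum_sa_sh(u_s)\|^2$. Since $|\kappa'|\le B$ on $[-1,1]$,

$$\|h(u)\|^2=1-\kappa(1-r(u))\le Br(u),\qquad\|h(u)-h(u')\|^2\le2-2\kappa(u\cdot u')\le B|u-u'|^2 .$$

Extend $h$ to $H$ by $h(tu)=th(u)$ for $t\ge0$. The extension is $C$-Lipschitz and still satisfies $\|h\|^2\le Br$.

*Step 3: division by $r$.* Let $\delta\in(0,1]$. Let $h_\delta$ be a mollification of $h$ at scale $\delta$, and put $w=(r+\delta^2)^{1/2}\ge\delta$. Then $\|h_\delta-h\|\le C\delta$, and $\|\partial^jh_\delta\|\le Cw\delta^{-j}$ for $0\le j<T$.

Since $r$ is quadratic, with $|\nabla r|\le2w$ and $\|\nabla^2r\|\le2$, we also have $|\partial^jw^{-2}|\le Cw^{-2-j}$. Therefore $\tilde h=h_\delta/w^2$ satisfies

$$\|h-r\tilde h\|\le C\delta,\qquad\|\tilde h\|_{C^{T-1}}\le C\delta^{-T}.\tag{13}$$

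*Step 4: interpolation.* By Lemma B.1, a polynomial $P_1$ of degree less than $T$, with coefficients at most $C\delta^{-T}$, agrees with $\tilde h$ at all $u_s$.

We have $|u_s+u_t|^2\ge2\beta$ for all $s,t$. So there is a smooth function, with $C^{2T-1}$ norm at most $C$, that equals $1$ at every $u_s$ and $0$ at every $-u_s$. Interpolate it at these points by a polynomial $\zeta$ of degree less than $2T$, and put

$$P(u)=P_1(u)\zeta(u)+(-1)^nP_1(-u)\zeta(-u).$$

Then $P(u_s)=\tilde h(u_s)$, the parity of $P$ is that of $n$, and $\deg P\le3T-2\le n-2$. Multiply the homogeneous parts of $P$ by powers of $|u|^2$ to make it homogeneous of degree $n-2$. Its values at the $u_s$ are unchanged, and its coefficients remain at most $C\delta^{-T}$.

*Step 5: conclusion.* By (12) and (13),

$$\Big\|\sum_sa_sh(u_s)\Big\|\le C\delta+\Big\|\sum_sa_sr(u_s)P(u_s)\Big\|\le C(\delta+\varepsilon\delta^{-T}).$$

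Take $\delta=(\varepsilon/\sqrt T)^{1/(T+1)}$, or let $\delta\to0$ if $\varepsilon=0$. This gives $(a^\top S^+a)^{T+1}\le C\varepsilon^2$, which proves (10).

For a separated block, Gershgorin's theorem gives $(\rho_{st}^{n-2})_{s,t}\ge I/2$. By the Schur product theorem,

$$\varepsilon^2=\sum_{s,t}a_sa_t\rho_{st}^{n-2}S_{st}^2\ge\tfrac12\sum_sa_s^2S_{ss}^2 .$$

Step 2 and Cauchy–Schwarz give $a^\top S^+a\le BT\sum_sa_s^2S_{ss}\le BT(\sum_sa_s^2S_{ss}^2)^{1/2}$. This proves (11). ∎

**Proof of Theorem 1.** At layer $j$, put $\omega_j=\operatorname{tr}\big(\Delta_j(Q_j-\Sigma_j)\big)$. Since $R\le\Lambda$, this sequence is nonincreasing. It starts at $g_{\rm in}$ and ends at $\sigma_y^2$. We may assume $\sigma_y^2>0$, and then every $g_l$ is positive.

Let $\omega_-$ and $\omega_+$ be its values at the entrance and exit of block $l$. At the exit, diagonalize $q^+\Delta=\sum_i\lambda_ia_ia_i^\top$, so that $\sum_i\lambda_i=g_l$. Summing (10) and applying Jensen's inequality gives

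$$\omega_-\ge\omega_+(1+z),\qquad z=c_0\nu_l(\omega_+/g_l)^T.$$

Since $S^+\le TI$, we have $\omega_+\le Tg_l$. After decreasing $c_0$, we may therefore assume $z\le1$. Then $(1+z)^{-T}\le1-z/2$, and so

$$\omega_+^{-T}-\omega_-^{-T}\ge\frac{c_0\nu_l}{2g_l^T}.$$

Summing over the blocks proves (4). The same argument with (11) and exponent $1$ proves (5).

By Lemma A.3(c), two inputs with Gram matrix $Q_0$ have output correlation at least $1-2\sigma_y^2$. Their outputs are jointly Gaussian, so the signs differ with probability at most $\pi^{-1}\arccos(1-2\sigma_y^2)\le\sigma_y$. ∎

**Proof of Corollary 1.** Fix a block entrance and a site $t$, and choose a group element $\pi$ that moves $t$. If $x$ has Gram matrix $I$, so does $\pi x$. By equivariance, their correlation at site $t$ is $\rho_{st}$ for some $s\ne t$. Lemma A.3(c) then gives $2S_{tt}\ge1-\rho_{st}\ge\beta$. By (11) and $S^+\le TI$,

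$$S^{\rm lin}\ge\Big(1+\frac{\nu_l\beta^2}{8T}\Big)S^+ .$$

The same factor bounds $\omega_-/\omega_+$ from below. Multiply over the blocks. ∎

## C Proof of Theorem 2

For $T=1$, stack $L$ blocks. Then $g_l=1$, because $\kappa'(1)=1$. Also $R(d)=1-e^{-d}\ge d/(1+d)$, so $1+\gamma\le L+1$.

**A difference formula.** For $T\ge2$, choose distinct nonzero reals $t_1,\dots,t_T$ with $\sum_s1/t_s=0$. Choose weights $a_s$ such that $\sum_sa_sP(t_s)=P'(0)$ whenever $\deg P<T$. For $P=\prod_s(t-t_s)$ both sides vanish, so the identity holds up to degree $T$.

Let $\varphi$ be analytic on a neighbourhood of $|z|\le\frac12$. For small $\varepsilon$, Cauchy's estimates give

$$\mathcal D\varphi:=\varepsilon^{-1}\sum_sa_s\varphi(\varepsilon t_s)=\varphi'(0)+O\big(\varepsilon^T\sup_{|z|\le1/2}|\varphi|\big).\tag{14}$$

**The network.** One stage maps a single site $\xi$ of unit variance to another, in three steps.

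1. Encode $\xi$ as the $T$ sites $\varepsilon t_s\xi+(1-\varepsilon^2t_s^2)^{1/2}b$, where $b$ is a fresh standard Gaussian bias.
2. Apply the activation block, with output rows $X_s$.
3. Decode as $\varepsilon^{-1}Z^{-1/2}\sum_sa_sX_s$, where $Z$ normalizes the variance.

For small $\varepsilon$, the encoded sites have positive correlations, so $\beta=1$ is allowed. By the binomial theorem, the correlation map of the stage is $\psi(K)=Z^{-1}\sum_jb_jK^j$, where

$$b_j=\sum_{m\ge j}p_m\binom mj(\mathcal D\varphi_{m,j})^2,\qquad\varphi_{m,j}(z)=z^j(1-z^2)^{(m-j)/2},\qquad Z=\sum_jb_j.$$

Here $p_m=e^{-1}/m!$. We have $\varphi_{m,j}'(0)=\mathbf 1_{j=1}$, and $|\varphi_{m,j}|\le(5/4)^{m/2}$ on the disc. So (14) gives

$$b_1=1+O(\varepsilon^T),\qquad\sum_{j\ne1}(1+j)b_j=O(\varepsilon^{2T}).$$

Both $\psi'(0)$ and $\psi'(1)$ are therefore $1+O(\varepsilon^{2T})$.

**Bias and gradients.** Take $\varepsilon=L^{-1/(2T)}$. Apply $L$ stages, encode once more, and read the first site. By convexity,

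$$\sigma_y^2=\varepsilon^2t_1^2\big(1-\psi^L(0)\big)\ge\varepsilon^2t_1^2\,\psi'(0)^L\ge cL^{-1/T}.$$

The covariance at each block exit is a Gaussian kernel matrix at distinct points, so it has full rank. Hence

$$g_l=\varepsilon^2t_1^2\,\psi'(1)^{L-l}\,\frac{|a|^2}{\varepsilon^2Z},$$

which lies between two positive constants. ∎

## D Proof of Theorem 3

We use the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Ch. 1). If a linear map on symmetric matrices preserves positive semidefiniteness, then both it and its adjoint have a nonzero positive semidefinite eigenvector whose eigenvalue is the spectral radius.

The matrices $D_L=R^L(I)$ decrease to a fixed point $D_\infty$ of $R$, and $1+\gamma_L=1/\|D_L\|$.

In (7), the coefficient of $s^j$ in $v^\top\Psi(\Pi_E+s\Pi_F)v$ is the squared norm of the part of $(V_mv)_m$ with $j$ factors in $F$ and the rest in $E$. The total squared norm is $|v|^2$. So Definition 2 is equivalent to the following two statements.

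- For $v\in E$, every factor of $V_mv$ lies in $E$.
- For $v\in F$, exactly one factor lies in $F$ and the others lie in $E$.

**Part 1, necessity.** A linear channel gives $R(\Pi_F)\ge\Pi_F$. Then $D_L\ge\Pi_F$, so $\gamma_L=0$.

Next, take $U\neq0$ with $0\le U\le I$ and $\Lambda U=\chi U$. The matrices $R(tU)\le t\chi U$ are supported on the range of $U$, and $R(tU)/t\to\chi U$ as $t\to0$. Hence, for every $\chi'<\chi$,

$$R(tU)\ge\chi'tU\quad\text{for all small }t.\tag{15}$$

If $\chi>1$, take $\chi'=1$. Then $D_L\ge tU$ for all $L$, so $\gamma_L$ is bounded.

**Part 1, sufficiency.** Suppose that $\chi\le1$ and $D=D_\infty\ne0$. We construct a linear channel.

Let $E=\ker D$. For $v\in E$, the identity $v^\top R(D)v=0$ forces every factor of $V_mv$ into $E$. By (8), $\Lambda$ therefore preserves the symmetric matrices supported on $E^\perp$. Perron–Frobenius gives a nonzero $\Delta\ge0$ supported on $E^\perp$, and $\lambda\le1$, such that

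$$\operatorname{tr}\Delta\Lambda(J)=\lambda\operatorname{tr}\Delta J\qquad\text{for all }J\text{ supported on }E^\perp .$$

Let $F=\operatorname{range}\Delta$ and $v\in F$. We make three choices of $J$.

- Take $J=D$. Since $\Lambda(D)\ge R(D)=D$ and $\operatorname{tr}\Delta D>0$, we get $\lambda=1$ and $v^\top(\Lambda-R)(D)v=0$. By (9), at most one factor of $V_mv$ lies in $E^\perp$.
- Take $J=I-\Pi_E-\Pi_F$. Then $v^\top\Lambda(J)v=0$, so such a factor lies in $F$.
- Take $J=\Pi_F$. We now know that $v^\top\Lambda(\Pi_F)v\le|v|^2$ on $F$, and the trace identity forces equality. So that factor is always present.

Thus $(E,F)$ is a linear channel.

**Part 2, exponential rate.** Combine $D_L\le\Lambda^L(I)$ with (15), which gives $D_L\ge t\chi'^LU$ for $0<\chi'<\chi$ and some $t>0$.

**Part 2, linear lower bound.** Let the powers of $\Lambda$ be bounded. Then $\Lambda^l(I)=U_l+O(\theta^l)$ for some $\theta<1$, where $U_l=\sum_{|\lambda|=1}\lambda^lM_\lambda$ is a finite sum over eigenvalues.

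Choose $l_i\to\infty$ along which all $\lambda^{l_i}\to1$. Then $U_l=\lim_i\Lambda^{l+l_i}(I)\ge0$. The Cesàro mean $\bar U$ of the $U_l$ satisfies $\Lambda\bar U=\bar U$.

If $\bar Uv=0$, the nonnegative sequence $v^\top U_lv$ has mean zero. All its Fourier coefficients then vanish, so $U_lv=0$. The $U_l$ are bounded, so after rescaling to $\bar U\le I$ we have

$$\Lambda^l(I)\le C(\bar U+\theta^lI).\tag{16}$$

Now $R^j(\bar U)\le\bar U$ and $R^j(\bar U)\le D_j\to0$. Hence $R^j(\bar U)\le\bar U/2$ for some $j$. Lemma A.3(b), applied to $j$ repetitions, gives

$$R^j(t\bar U)\le(t-t^2/2)\bar U\qquad(0\le t\le1).$$

Iterating, $\|R^l(\bar U)\|=O(1/l)$.

Choose $l_0$ with $\|D_{l_0}\|\le1/C$. By (16), $D_{l_0+l}\le\bar U+\theta^lI$. Lemma A.3(a) now gives

$$D_{l_0+2l}\le R^l(\bar U)+\theta^l\Lambda^l(I)=O(1/l).$$

**Part 2, linear upper bound.** Let $\Lambda U=U$ with $0\le U\le I$ and $U\neq0$. By (8) and (9),

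$$tU-R(tU)\le t^2\sum_mm\,V_m^\top\Big(\sum_iU_{[i]}\Big)V_m .$$

The sum is finite by hypothesis. It vanishes on $\ker\Lambda(U)=\ker U$, so it is at most $CU$. Thus $R(tU)\ge(t-Ct^2)U$, and iteration gives $D_L\ge(c/L)U$.

**Part 2, other inputs.** Fix $j$. Every limit point of the joint covariance of the two inputs at depth $L-j$ has both diagonal blocks equal to $Q$. The joint recursion is continuous. By Lemma A.3(c), every limit point of the output correlation is therefore at least $1-2\|D_j\|$. Let $j\to\infty$.

**Part 3.** Choose $n$ with $p_n>0$. Let $0\le D\le I$, and suppose that $v^\top R(D)v>0$. Follow the quantity $\omega$ of App. B through one repetition, with initial value $D$ and readout $v$. It stays positive, so by (10) it drops strictly at the activation block. Hence

$$v^\top\Lambda(D)v>v^\top R(D)v .\tag{17}$$

A linear channel would contradict (17), since both sides equal $|v|^2$ for $D=I-\Pi_E$ and $v\in F$.

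For $D=D_\infty$, (17) says that the kernel of $\Lambda(D)-D\ge0$ is contained in $\ker D$. So $\Lambda(D)\ge(1+\eta)D$ for some $\eta>0$. Therefore $\Lambda^L(I)\ge(1+\eta)^LD_\infty$. ∎

## E Proof of Theorem 4

By (6), one repetition acts on the normalized tangent kernel as

$$\Theta_{l+1}=d\Psi(K_l)[\Theta_l]+\Gamma(K_l),\qquad\Theta_0=K_0,$$

where $\|\Gamma\|\le C$ and $\Gamma(I)\ge0$. On the diagonal $K_l=I$, so Theorem 3(3) gives $v^\top\Theta_Lv\ge c(1+\eta)^L$. We show that the off-diagonal entries are at most $e^{o(L)}$.

**A dominating trajectory.** Say that $\bar K\ge0$ *dominates* $K$ if $K=\bar K^{1/2}\Omega\bar K^{1/2}$ with $\|\Omega\|\le1$. Equivalently, $|u^\top Ku'|^2\le(u^\top\bar Ku)(u'^\top\bar Ku')$ for all $u,u'$. Domination is preserved by tensor products, by the maps $V^\top(\cdot)V$, and by sums.

Put $\bar K_0=I-(1-s)D_\infty\ge sI$ and $\bar K_l=\Psi^l(\bar K_0)$. By (7), $\bar K_l$ dominates $K_l$. Likewise $\Theta_l$ is dominated by the solution of

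$$\bar\Theta_{l+1}=d\Psi(\bar K_l)[\bar\Theta_l]+CI,\qquad\bar\Theta_0=I.$$

Concavity gives $R(tD_\infty)\ge tD_\infty$. So $\bar K_l$ decreases to a fixed point $I-D^\sharp$, with $(1-s)D_\infty\le D^\sharp\le D_\infty$. The maps $d\Psi(\bar K_l)$ converge to the positive map $\mathcal L=d\Psi(I-D^\sharp)$.

**The spectral radius $\lambda$ of $\mathcal L$ is at most one.** Let $\mathcal L^*\Delta=\lambda\Delta$, with $\Delta\ge0$ nonzero. Concavity of $t\mapsto R(tD^\sharp)$ gives $\mathcal L(D^\sharp)\le R(D^\sharp)=D^\sharp$. So $\lambda\le1$ if $\operatorname{tr}\Delta D^\sharp>0$.

Otherwise $\Delta$ is supported on $E=\ker D^\sharp=\ker D_\infty$. By App. D, the $V_m$ restrict to $E$ and define a map $\Psi_E$ of the form (7). Its iterates from $0$ are the compressions of $\Psi^l(0)$ to $E$, so they tend to the identity. By (15), $d\Psi_E(I)$ has spectral radius at most one. Since $I-D^\sharp$ is the identity on $E$, $\lambda$ is an eigenvalue of the adjoint of $d\Psi_E(I)$. Again $\lambda\le1$.

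It follows that $\|\bar\Theta_L\|\le e^{o(L)}$, and this bounds the kernel for all pairs at once.

**The prediction.** Let $\mathbf\Theta$ be the kernel matrix of the training set, and let $\boldsymbol\theta$ be the vector of kernel values with $x_0$. Gradient flow gives

$$f_t(x_0)-f_0(x_0)=\boldsymbol\theta^\top\mathbf\Theta^{-1}(I-e^{-t\mathbf\Theta})(y-f_0).$$

For $n_{\rm tr}\le(1+\eta)^{L/2}$ and large $L$, diagonal dominance gives $\mathbf\Theta\ge\frac c2(1+\eta)^LI$. The right side is therefore at most

$$n_{\rm tr}\,e^{o(L)}(1+\eta)^{-L}\max_i|y_i-f_0(x_i)|$$

in absolute value, uniformly in $t$. This proves the theorem. ∎
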